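# The attainable accuracy of splitting algorithms with persistent errors in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward splitting for two accretive operators when the forward step is nonexpansive and every step carries an arbitrary error of norm at most $\delta$. Let the space be $q$-uniformly smooth and isomorphic to a $p$-uniformly convex space, and put $\theta=1/q-1/p$. For an arbitrary Banach space put $\theta=1$. If $\theta>0$ and the starting point is within distance $D\ge2\delta$ of a solution, then $N$ inexact steps suffice to reach a residual of order $D/N+\delta\log^{\theta}(D/\delta)$. In each of these classes we construct a space in which no method that stays in the affine hull of the starting point and the computed values does better. If $\theta=0$, a residual of order $\delta$ is reached in a number of steps polynomial in $D/\delta$.

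**Keywords:** accretive operator; computational error; nonexpansive mapping; splitting algorithm; uniformly smooth space

## 1 Introduction

Variational inequalities, convex programs and stationary states of evolution equations all lead to inclusions $0\in Ax+Bx$. The forward-backward method, which goes back to Lions and Mercier [1] and Passty [2], seeks a fixed point of $T=(I+rB)^{-1}(I-rA)$. López, Martín-Márquez, Wang and Xu [3] studied it for accretive operators in Banach spaces. Qin, Cho and Wang [4] proved strong convergence of a viscosity version with summable computational errors, in $q$-uniformly smooth spaces that need not be uniformly convex.

Errors caused by rounding, by discretization or by an inner solver with a fixed tolerance are not summable. They stay at some level $\delta$. This paper asks how small the residual $\|x-Tx\|$ can then be made, and how quickly.

Let $D$ bound the distance from the starting point to a solution. Without errors, the optimal residual after $N$ steps has order $D/N$ [5–7]. With errors of size $\delta$, the estimate of Bravo, Cominetti and Pavez-Signé [8] for the Krasnosel'skii-Mann iteration has order $D/\sqrt N+\delta\sqrt N$, which is at best $\sqrt{\delta D}$.

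This loss really occurs for the plain iteration. In the complex plane take $A=0$, $r=1$ and $Bx=i\omega x$, where $\sqrt{1+\omega^2}=1+\delta/D\le2$. The circle $|x|=D$ is invariant under $x\mapsto T(x+\delta x/|x|)$, and the residual on it is at least $\sqrt{\delta D/2}$. In Hilbert spaces, nearly optimal residual bounds are known for unbiased random errors [9, 10], and relative errors are studied in [11].

We show that, for arbitrary errors and $\theta>0$, the answer is
$$
\frac DN+\delta\Big(\log\frac D\delta\Big)^{\theta},\qquad \theta=\frac1q-\frac1p. \tag{1.1}
$$
The upper bound holds in every $q$-uniformly smooth space isomorphic to a $p$-uniformly convex one, and with $\theta=1$ in every Banach space. The lower bound holds in one space of each such class. It applies to span methods, which include the Mann, Ishikawa and Halpern iterations and their inertial, restarted and adaptive variants. For these methods the second term of (1.1) remains however many steps are taken. This happens already in an equivalent uniformly smooth norm on $L_s[0,1]$, for every $1<s<\infty$ with $s\ne2$.

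The proofs use several earlier ideas. Our basic iteration is a discrete fractional evolution equation. Such equations with accretive operators are studied in [12], and their discrete maximal regularity in the linear case in [13]. Our main estimate is a nonlinear counterpart of maximal regularity in Besov spaces [14]. The acceleration uses Allen-Zhu's recursive regularization [9], as does [10]. The lower bound combines lacunary block operators, in the manner of Baillon and Clément [15] and Kalton and Lancien [16], with the retraction of Benyamini and Sternfeld [17].

Section 2 collects definitions and known lemmas. Section 3 proves the upper and lower bounds. Section 4 treats Lebesgue spaces, slowly decaying errors and relative errors.

## 2 Preliminaries

Let $E$ be a real Banach space. It is *$q$-uniformly smooth* if its modulus of smoothness is at most a constant times $t^q$. It is *$p$-uniformly convex* if its modulus of convexity is at least a positive constant times $\epsilon^p$. When $E$ is smooth and $q>1$, $j_q(x)$ denotes the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$.

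We say that $E$ is *of class $(q,p)$* in either of two cases:

1. $1<q\le2\le p<\infty$, and $E$ is $q$-uniformly smooth and isomorphic to a $p$-uniformly convex space;
2. $(q,p)=(1,\infty)$, and $E$ is arbitrary.

Only these pairs are considered, and $\theta=1/q-1/p$ throughout. By Pisier's renorming theorem [18], every $q$-uniformly smooth space with $q>1$ is of class $(q,p)$ for some finite $p$.

An operator $B\subset E\times E$ is *accretive* if $\|x-x'\|\le\|x-x'+t(b-b')\|$ whenever $b\in Bx$, $b'\in Bx'$ and $t>0$. It is *$m$-accretive* if, in addition, $I+rB$ is onto for every $r>0$. Its resolvent $J_r=(I+rB)^{-1}$ is then nonexpansive on $E$.

A *splitting problem* consists of an $m$-accretive operator $B$ with $C=\overline{D(B)}$ convex, a mapping $A:C\to E$ and a number $r>0$, such that $I-rA$ is nonexpansive and $(A+B)^{-1}(0)\neq\emptyset$. Then $T=J_r(I-rA):C\to C$ is nonexpansive, and its fixed points are the zeros of $A+B$.

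An *evaluation with error at most $\delta$* of a mapping $T:C\to C$ at $x$ returns some $y\in C$ with $\|y-Tx\|\le\delta$. The inexact forward-backward step
$$
y=J_r(x-rAx+e),\qquad\|e\|\le\delta, \tag{2.1}
$$
is such an evaluation. Since $(I-rA)x-(I-rA)y+e\in r(A+B)y$, it satisfies
$$
r\,\operatorname{dist}\big(0,(A+B)y\big)\le\|x-Tx\|+2\|e\|. \tag{2.2}
$$

A *span method* with starting point $u$ is a method in which every evaluation point, and the output, lies in the affine hull of $u$ and the values returned so far. The coefficients may be chosen in any way.

**Lemma 2.1** [19] *Let $E$ be $q$-uniformly smooth, $1<q\le2$. There is a constant $K_q$ such that, for all $x,y\in E$,*
$$
0\le\|x+y\|^q-\|x\|^q-q\langle y,j_q(x)\rangle\le K_q\|y\|^q.
$$

We use two consequences:
$$
\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)\le\|x\|^q+K_q\|y\|^q, \tag{2.3}
$$
$$
\|j_q(x)-j_q(y)\|\le 2^qK_q\|x-y\|^{q-1}. \tag{2.4}
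$$
For (2.4), the lemma gives $q\langle v,j_q(y)-j_q(x)\rangle\le K_q\|y-x+v\|^q$, and we take the supremum over $\|v\|=\|x-y\|$. Conversely, (2.3) implies $q$-uniform smoothness. With $q=K_1=1$, (2.3) holds in every space.

Suppose that $\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ and $r\le(q\alpha/K_q)^{1/(q-1)}$. Then Lemma 2.1 shows that $I-rA$ is nonexpansive. Thus the problems considered in [4] are splitting problems in our sense.

**Lemma 2.2** [18] *Let $E$ be isomorphic to a $p$-uniformly convex space, and let $1<q\le p<\infty$. There is a constant $c$ such that every finite $E$-valued martingale with differences $d_k$, the initial value included, satisfies*
$$
\Big(\sum_k\|d_k\|_{L_q}^p\Big)^{1/p}\le\Big\|\Big(\sum_k\|d_k\|^p\Big)^{1/p}\Big\|_{L_q}\le c\,\Big\|\sum_kd_k\Big\|_{L_q}.
$$

The first of these inequalities is Minkowski's.

**Lemma 2.3** [17] *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

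Below, $c$ denotes positive constants that may change from line to line. They depend only on the space, on $q$ and $p$, and on the parameter $\gamma$ of Theorem 3.1.

## 3 Main results

**Theorem 3.1** *Let $E$ be of class $(q,p)$, let $C\subset E$ be convex, and let $T:C\to C$ be nonexpansive with a fixed point $w$. Let $0<\gamma<1/q$, $a_n=(n+1)^{-\gamma}$ and $u\in C$. Let*
$$
x_n=a_nu+\sum_{m=1}^n(a_{m-1}-a_m)\,y_{n-m},\qquad y_n=Tx_n+\varepsilon_n\in C,\qquad n\ge0. \tag{3.1}
$$
*Then, for every $N\ge2$,*
$$
\Big(\frac1N\sum_{n<N}\|x_n-Tx_n\|^q\Big)^{1/q}\le c\,\frac{\|u-w\|}{N^\gamma}+c\,(\log N)^\theta\Big(\frac1N\sum_{n<N}\|\varepsilon_n\|^q\Big)^{1/q}. \tag{3.2}
$$

*Proof* Put $D=\|u-w\|$, and let $K$ be the least integer with $2^K\ge2N$. The assertion involves only $n<N$, so we may assume that $\varepsilon_n=0$ for $n\ge N$.

We work with $E$-valued sequences indexed by $0\le n<2^K$, extended by zero to negative indices, with the norm $\|v\|_q=(\sum_n\|v_n\|^q)^{1/q}$. Put $(Sv)_n=v_{n-1}$, $\pi_m=a_{m-1}-a_m$, and
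$$
\Delta_h=I-S^h,\qquad M_h=\frac1h\sum_{i=0}^{h-1}S^i,\qquad P=\sum_{m\ge1}\pi_mS^m.
$$
These operators commute, $\|S\|\le1$, $\sum_m\pi_m=1$, and
$$
M_h\Delta_m=\frac mh\,M_m\Delta_h. \tag{3.3}
$$

For $n\ge0$ put $\xi_n=x_n-w$, $\zeta_n=y_n-w$ and $f_n=a_n(u-w)$. Then $\xi=P\zeta+f$. Since $T$ is nonexpansive and $Tw=w$,
$$
\|(\Delta_h\zeta-\Delta_h\varepsilon)_n\|\le\|(P\Delta_h\zeta+\Delta_hf)_n\|\quad\text{for all }n\text{ and }h. \tag{3.4}
$$
Write $h=2^j$, and set
$$
\omega_j=\|\Delta_h\zeta\|_q,\qquad b_j=h^{-\gamma}\omega_j,\qquad\phi_j=\|\Delta_hf\|_q,\qquad\beta=\Big(\sum_{j=0}^Kb_j^q\Big)^{1/q}.
$$
Note that $\omega_{K+1}=\omega_K=\|\zeta\|_q$. From $(a_{n-h}-a_n)^q\le a_{n-h}^q-a_n^q$ we get $\phi_j^q\le2D^q\sum_{n<h}a_n^q\le cD^qh^{1-\gamma q}$. Hence
$$
\Big(\sum_{j=0}^K\phi_j^q\Big)^{1/q}\le cDN^{1/q-\gamma}. \tag{3.5}
$$

*Step 1. The memory damps every time scale.* Put $\kappa=\gamma/5$. For $1\le m\le2h$ we have $\pi_m\ge\gamma(3h)^{-1-\gamma}\ge\kappa h^{-\gamma}/(2h)$. So $P-\kappa h^{-\gamma}SM_{2h}$ is a series in $S$ with nonnegative coefficients of sum $1-\kappa h^{-\gamma}$. By (3.3), $M_{2h}\Delta_h=\frac12M_h\Delta_{2h}$. It follows that
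$$
\|P\Delta_h\zeta\|_q\le(1-\kappa h^{-\gamma})\,\omega_j+\tfrac12\kappa h^{-\gamma}\omega_{j+1}. \tag{3.6}
$$

*Step 2. We show that*
$$
\beta\le cDN^{1/q-\gamma}+cK^\theta\|\varepsilon\|_q. \tag{3.7}
$$
Let $L_j=b_j^{q-1}(b_j-2^{\gamma-1}b_{j+1})$, where $b_j^0=1$. Then $L_K=b_K^q/2$. Hölder's inequality gives $\sum_{j<K}b_j^{q-1}b_{j+1}\le\beta^q$, so
$$
\sum_{j<K}L_j+2L_K\ge(1-2^{\gamma-1})\beta^q. \tag{3.8}
$$
If $q=1$, then (3.4) and (3.6) give $\kappa L_j\le\phi_j+2\|\varepsilon\|_1$. In this case (3.7) follows from (3.5) and (3.8).

Now let $q>1$. Fix $j\le K$ and put $v=\Delta_h\zeta$. Pair the vector on the left of (3.4) with $j_q(v_n)$ and sum over $n$. Apply Hölder's inequality and (3.6), and divide by $h^{\gamma(q-1)}$. The result is
$$
\kappa L_j\le b_j^{q-1}\phi_j+h^{-\gamma(q-1)}\sum_n\big\langle(\Delta_h\varepsilon)_n,j_q(v_n)\big\rangle. \tag{3.9}
$$

Let $\mathbb E_k$ denote averaging over the dyadic intervals of length $2^k$. Write $\varepsilon=\sum_{k=0}^Kd_k$, where $d_k=\mathbb E_k\varepsilon-\mathbb E_{k+1}\varepsilon$ for $k<K$ and $d_K=\mathbb E_K\varepsilon$. Put $\eta_k=\|d_k\|_q$. Read in reverse order, the $d_k$ are martingale differences. By Hölder's inequality and Lemma 2.2,
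$$
\Big(\sum_k\eta_k^q\Big)^{1/q}\le(K+1)^\theta\Big(\sum_k\eta_k^p\Big)^{1/p}\le cK^\theta\|\varepsilon\|_q. \tag{3.10}
$$

If $k\ge j$, then $d_k$ is constant on each dyadic interval of length $2^k$, and $\Delta_hd_k$ vanishes outside the first $h$ places of these intervals. Therefore $\|\Delta_hd_k\|_q\le2\cdot2^{(j-k)/q}\eta_k$.

If $k<j$, then $h$ is a multiple of $2^{k+1}$. So $\Delta_hd_k$ takes opposite constant values on the two halves of each dyadic interval of length $2^{k+1}$. We match each $n$ in a right half with $n-2^k$ and use (2.4):
$$
\sum_n\big\langle(\Delta_hd_k)_n,j_q(v_n)\big\rangle\le c\,\|\Delta_hd_k\|_q\,\|\Delta_{2^k}v\|_q^{q-1}\le c\,\eta_k\,\omega_k^{q-1}.
$$
The last step uses $\Delta_{2^k}v=\Delta_h\Delta_{2^k}\zeta$.

Substituting both estimates into (3.9), we obtain
$$
\kappa L_j\le b_j^{q-1}\Big(\phi_j+2\sum_{k\ge j}2^{(j-k)/q}\eta_k\Big)+c\sum_{k<j}2^{\gamma(q-1)(k-j)}\eta_kb_k^{q-1}.
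$$
We sum over $j$ as in (3.8). Both geometric kernels are summable, so the inequalities of Hölder and Young give
$$
\beta^q\le c\,\beta^{q-1}\Big[\Big(\sum_j\phi_j^q\Big)^{1/q}+\Big(\sum_k\eta_k^q\Big)^{1/q}\Big].
$$
Now (3.5) and (3.10) yield (3.7).

*Step 3. We pass from $\beta$ to the residual.* Put $g=\xi-\zeta=f-(I-P)\zeta$, so that $g_n=x_n-y_n$. Since $I-P=\sum_m\pi_m\Delta_m$, (3.3) gives
$$
\|M_h(I-P)\|\le2\sum_m\pi_m\min\{1,m/h\}=\frac2h\sum_{n<h}a_n\le ch^{-\gamma}.
$$
Consequently, for $h=2^j$,
$$
\|\Delta_hM_hg\|_q\le\phi_j+cb_j,\qquad\|M_{2^{K-1}}g\|_q\le\phi_K+cb_K. \tag{3.11}
$$

The vector $(M_{2h}g)_n$ is the midpoint of $(M_hg)_n$ and $(M_hg)_{n-h}$. Apply (2.3) and sum over $n<N+2h$. For $j\le K-2$ this gives
$$
\sum_{n<N+h}\|(M_hg)_n\|^q\le\sum_{n<N+2h}\|(M_{2h}g)_n\|^q+K_q\|\Delta_hM_hg\|_q^q.
$$
We add these inequalities, noting that $M_1=I$. By (3.11),
$$
\sum_{n<N}\|g_n\|^q\le c\beta^q+c\sum_{j=0}^K\phi_j^q.
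$$
Since $x_n-Tx_n=g_n+\varepsilon_n$, the theorem follows from (3.5) and (3.7). ∎

The next result improves $N^{-\gamma}$ to $N^{-1}$. When $\theta>0$, this does not change the order of the error term.

**Theorem 3.2** *Let $E$ be of class $(q,p)$ with $\theta>0$, and let $N\ge2$. There is a span method with the following property. Let $C\subset E$ be closed and convex, let $T:C\to C$ be nonexpansive with a fixed point $w$, and let $u\in C$. Using at most $N$ evaluations with error at most $\delta$, the method returns $x\in C$ with*
$$
\|x-Tx\|\le c\Big(\frac{\|u-w\|}N+\delta(\log N)^\theta\Big).
$$
*It forms only convex combinations, and it needs to know neither $\delta$ nor $\|u-w\|$.*

*Proof* Fix an integer $K\ge1$. Put $i_0=0$ and
$$
i_t=\min\{K,\ i_{t-1}+1+\lfloor i_{t-1}/4\rfloor\},
$$
stopping at the first $\tau$ with $i_\tau=K$. Let $m_t=i_t-i_{t-1}$ and $s_t=2^{K-i_t}$. We have $m_t\le i_t$, and $i_t\ge\frac54i_{t-1}$ for $t<\tau$. Since $\theta>0$,
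$$
\sum_{t=1}^\tau m_t^\theta\le cK^\theta. \tag{3.12}
$$

First, we describe the regularized problems. The method constructs anchors $u_0=u,u_1,\dots,u_\tau$ in $C$. Put
$$
F_{-1}=I-T,\qquad F_tx=F_{t-1}x+\frac{x-u_t}{s_t},\qquad\mu_t=\sum_{i\le t}\frac1{s_i}.
$$
For $v\in C$, let $T_tv$ be the solution $x\in C$ of $x+s_tF_{t-1}x=v$. It is the fixed point of the contraction
$$
x\mapsto\frac1{1+\mu_t}\Big(Tx+\sum_{i<t}\frac{u_i}{s_i}+\frac v{s_t}\Big). \tag{3.13}
$$
Since $\mu_t\ge1/s_t$, the mapping $T_t$ is nonexpansive, and
$$
\|x-x'\|\le s_t\|F_tx-F_tx'\|. \tag{3.14}
$$
We also have $(1+\mu_t)^{-s_t}\le\frac12$. Hence $ls_t$ inexact iterations of (3.13), started at $v$, evaluate $T_tv$ with error at most
$$
2^{-l}\|v-T_tv\|+s_t\delta. \tag{3.15}
$$

The point $w_t=T_tu_t$ is the zero of $F_t$, so it is a fixed point of $T_{t+1}$. Put
$$
r_t=\frac{\|u_t-w_t\|}{s_t}=\|F_{t-1}w_t\|.
$$
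Since $T_0w=w$, we have $r_0\le2^{1-K}\|u-w\|$.

Next, we define $u_t$ for $t\ge1$. Let $l=m_t+m$, where $m$ is a large integer constant. Run $8^l$ steps of (3.1) for $T_t$, with $\gamma=1/3$ and anchor $u_{t-1}$, evaluating $T_t$ as in (3.15). Let $u_t$ be an iterate $x_n$ for which $\|x_n-y_n\|$ is least.

Let $\rho$ be the left side of (3.2) for this run. Since $\|u_{t-1}-w_{t-1}\|=2^{m_t}s_tr_{t-1}$, Theorem 3.1 gives
$$
\rho\le c\,2^{-m}s_tr_{t-1}+c\,l^\theta(2^{-l}\rho+s_t\delta),
$$
with $c$ independent of $m$. We fix $m$ so large that this implies $\rho\le s_t(r_{t-1}/6+cm_t^\theta\delta)$. By (3.15),
$$
\tfrac12\|x_n-T_tx_n\|-s_t\delta\le\|x_n-y_n\|\le\tfrac32\|x_n-T_tx_n\|+s_t\delta.
$$
So the choice of $u_t$ gives $s_tr_t\le3\rho+4s_t\delta$. Thus $r_t\le r_{t-1}/2+cm_t^\theta\delta$, and (3.12) yields
$$
\sum_{t=0}^\tau r_t\le c\big(2^{-K}\|u-w\|+K^\theta\delta\big). \tag{3.16}
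$$

The output is $u_\tau$. By (3.14), $\|w_t-w_{t-1}\|\le s_{t-1}r_t$. Since $F_\tau w_\tau=0$,
$$
\|w_\tau-Tw_\tau\|\le\sum_i\frac{\|w_\tau-u_i\|}{s_i}\le\sum_i\Big(r_i+\sum_{t>i}\frac{s_{t-1}}{s_i}r_t\Big)\le3\sum_tr_t.
$$
Also $\|u_\tau-w_\tau\|=r_\tau$, because $s_\tau=1$. Hence $\|u_\tau-Tu_\tau\|\le5\sum_tr_t$.

Finally, we count the evaluations. Since $m_t\le1+i_{t-1}/4$, stage $t$ uses
$$
8^lls_t\le c\,m_t4^{m_t}s_{t-1}\le c(1+i_{t-1})2^{K-i_{t-1}/2}
$$
of them. The total is at most $c_02^K$ for a constant $c_0$. Take the largest $K\ge1$ with $c_02^K\le N$ and apply (3.16). If there is no such $K$, return $u$, whose residual is at most $2\|u-w\|$. ∎

We turn to lower bounds. They hold already for $A=0$ and $r=1$, so that $T=J_1$. We write $H=\ell_2$, and for $p=\infty$ we read $\ell_p(H)$ as $c_0(H)$.

**Theorem 3.3** *Let $\theta>0$. There are a space $E$ of class $(q,p)$, isomorphic to $\ell_q(H)\oplus\ell_p(H)$, and a constant $c>0$ such that the following statements hold whenever $0<\delta\le D/2$.*

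(a) *There are an $m$-accretive operator $B:E\to E$ with a zero of norm at most $D$, and a closed subspace $X\subset E$, with two properties. For each $v\in X$ there is $e\in E$ with $\|e\|\le\delta$ and $J_1(v+e)\in X$. Every $v\in X$ satisfies*
$$
\|v-J_1v\|\ge c\,\delta\log^\theta(D/\delta).
$$

(b) *For each $N$ there is an $m$-accretive operator with an affine domain and a zero of norm $D$, for which every span method started at $0$ has residual at least $D/(N+1)$ after $N$ exact evaluations.*

In case (a), the errors keep every span method started at $0$ inside $X$ forever.

*Proof* *Step 1. The basic block.* Extend the retraction of Lemma 2.3 by the identity outside the ball. This gives a Lipschitz mapping $R:H\to H$ with $\|Rx\|\ge1$ for all $x$. The mapping $G=I-R$ satisfies $\|Gx\|\le2$. Let $L_0\ge1$ be a Lipschitz constant of $G$. On $H\times H$ define
$$
\Phi(x,y)=\big(Rx-L_0y,\ Gx+(1+L_0)y\big),\qquad|(x,y)|^2=2L_0^2\|x+y\|^2+2\|y\|^2.
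$$
Then $|\cdot|$ is an equivalent Hilbert norm, and $\|x\|\le|(x,y)|$. We denote its inner product by $[\cdot,\cdot]$.

The two components of $\Phi(x,y)$ add up to $x+y$. For $z=(x,y)$ and $z'=(x',y')$, put $a=L_0\|x+y-x'-y'\|$ and $b=\|y-y'\|$. Then $\|Gx-Gx'\|\le a+L_0b$, so
$$
[\Phi z-\Phi z',z-z']\ge2(a^2+b^2-ab)\ge\tfrac12|z-z'|^2. \tag{3.17}
$$
Let $L\ge1$ be a Lipschitz constant of $\Phi$ for $|\cdot|$. Being strongly monotone and Lipschitz, $\Phi$ has a zero $z^*$, and $I+t\Phi$ is onto for all $t>0$.

*Step 2. The norm.* Let $Z=\ell_q(H)\oplus\ell_p(H)$. We write its elements as $z=(x,y)=(z_k)_{k\ge1}$, where $z_k=(x_k,y_k)$. Since $q<p$, an equivalent norm on $Z$ is
$$
\|z\|_0=\|x\|_{\ell_q}+\big\|(|z_k|)_k\big\|_{\ell_p}.
$$
Put $\Gamma=6L$ and $t_m(z)=\sum_{k>m}\|x_k\|^q$ for $m\ge0$.

If $p=\infty$, put $z_0=0$ and define
$$
F(z)=\max_{m\ge0}\big(t_m(z)+\Gamma|z_m|\big),\qquad\tau=F(z).
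$$

If $p<\infty$, put $\nu=p/q-1>0$ and define
$$
\Psi(\tau,z)=\tau+\frac{\Gamma^{p/q}}\nu\sum_{m\ge1}\frac{|z_m|^p}{(\tau-t_m(z))^\nu},\qquad F(z)=\inf_{\tau>t_0(z)}\Psi(\tau,z).
$$
The function $(a,s)\mapsto a^p/s^\nu$ is convex for $a\ge0$ and $s>0$, because $p\ge\nu+1$. It increases in $a$ and decreases in $s$. Hence $\Psi$ is jointly convex, and $F$ is convex. Clearly $F$ is even and $q$-homogeneous.

For $z\ne0$, the derivative $\partial_\tau\Psi$ is negative when $\tau$ is close to $t_0(z)$. To see this, consider the first $m$ with $z_m\ne0$, for which $t_0-t_m=\|x_m\|^q\le|z_m|^q$. So the infimum is attained at some $\tau>t_0(z)$, and there
$$
\sum_{m\ge1}\chi_m=1,\qquad\text{where }\ \chi_m=\Big(\frac{\Gamma|z_m|^q}{\tau-t_m(z)}\Big)^{p/q}. \tag{3.18}
$$
In particular, $F(z)\ge\tau\ge\Gamma\|(|z_k|)\|_{\ell_p}^q$. The trial value $t_0(z)+\|(|z_k|)\|_{\ell_p}^q$ in place of $\tau$ gives $F(z)\le c\|z\|_0^q$.

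In both cases, therefore, $\|z\|=F(z)^{1/q}$ is a norm equivalent to $\|\cdot\|_0$, and $\|z\|\ge\|x\|_{\ell_q}$.

For $z\neq0$ put $\sigma_m=\tau-t_m(z)$. In both cases $\Gamma|z_m|^q\le\sigma_m$. Thus $\sigma_k-\sigma_{k-1}=\|x_k\|^q\le\sigma_k/6$, and so $\sigma_k\le\frac32\sigma_{k-1}$. With $\lambda_k=2^{-k}/(2L_0)$, we obtain
$$
L\sum_{k>m}\lambda_k|z_k|^q\le\frac16\lambda_m\sigma_m\sum_{i\ge1}\Big(\frac34\Big)^i=\frac12\lambda_m\sigma_m. \tag{3.19}
$$

*Step 3. For $p<\infty$ the norm is $q$-uniformly smooth.* It suffices to prove
$$
\tfrac12\big(F(z+d)+F(z-d)\big)\le F(z)+ch^q,\qquad h=\|d\|_0. \tag{3.20}
$$
We may assume that $z$ and $d$ are nonzero. Put $n_m=(\sigma_m+(4h)^q)^{1/q}$, so that $n_m\ge4h$. We bound $F(z\pm d)$ using the trial values
$$
\tau^\pm=t_0(z\pm d)+\sigma_0+(4h)^q.
$$
Inequality (2.3) holds in $H$ with constant $1$. Hence $\frac12(\tau^++\tau^-)\le\tau+ch^q$.

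The function $t_0-t_m$ is convex. Its derivative at $z$ in the direction $d$ has absolute value at most $qn_m^{q-1}h$. Hence there are real numbers $\rho_m$ with
$$
\tau^\pm-t_m(z\pm d)\ge n_m^q(1\pm\rho_m),\qquad|\rho_m|\le qh/n_m\le\tfrac12.
$$
Fix $m$, and write $a=|z_m|$, $b=|d_m|$, $n=n_m$ and $\rho=\rho_m$. Since $q\le2\le p$, Taylor's formula gives
$$
|z_m\pm d_m|^p\le a^p\pm l+c(a^{p-q}b^q+b^p),\qquad(1\pm\rho)^{-\nu}\le1\mp\nu\rho+c\rho^2,
$$
where $|l|\le pa^{p-1}b$. We multiply these bounds and average over the sign. The terms of first order cancel, so
$$
\frac12\sum_\pm\frac{|z_m\pm d_m|^p}{(\tau^\pm-t_m(z\pm d))^\nu}\le\frac{a^p}{n^{p-q}}+c\,\frac{a^p\rho^2+a^{p-1}b|\rho|+a^{p-q}b^q+b^p}{n^{p-q}}.
$$
The first term on the right is at most $a^p/\sigma_m^\nu$. Put $\alpha_m=a/n$ and $\beta_m=b/h$. Since $h\le n$ and $q\le2$, the second term is at most
$$
ch^q\big(\alpha_m^p+\alpha_m^{p-1}\beta_m+\alpha_m^{p-q}\beta_m^q+\beta_m^p\big)\le ch^q(\alpha_m^p+\beta_m^p).
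$$
We have $\sum_m\alpha_m^p\le1$ by (3.18), and $\sum_m\beta_m^p\le1$ by the definition of $h$. Summing over $m$ proves (3.20).

Let $E=Z\oplus H$, with the norm $(F(z)+\|v\|^q)^{1/q}$. This space is isomorphic to $\ell_q(H)\oplus\ell_p(H)$. For $p<\infty$ it satisfies (2.3), and both $\ell_q(H)$ and $\ell_p(H)$ are $p$-uniformly convex. So $E$ is of class $(q,p)$. An $m$-accretive operator on either summand $Z$ or $H$ extends to one on $E$ by acting as zero on the other.

*Step 4. The operator.* Given an integer $K\ge1$ and $\eta>0$, define $B:Z\to Z$ by
$$
(Bz)_k=\eta\,\Phi(\lambda_kz_k/\eta)\quad(k\le K),\qquad(Bz)_k=0\quad(k>K).
$$
By Step 1, $I+tB$ is onto for all $t>0$. To prove accretivity, let $z\neq0$ be the difference of two points, and let $b$ be the difference of their images. Then $b_k=0$ for $k>K$, and (3.17) gives
$$
[b_k,z_k]\ge\tfrac12\lambda_k|z_k|^2,\qquad|b_k|\le L\lambda_k|z_k|\qquad(k\le K).
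$$
We must show that $F(z+tb)\ge F(z)$ for $t>0$.

Let $p<\infty$, and let $\tau$ be optimal for $z$. Only the terms with $m\le K$ in $\Psi(\tau,z-tb)$ depend on $t$. Differentiating, we find
$$
\frac d{dt}\Psi(\tau,z-tb)\Big|_{t=0}\le\sum_{m\le K}\chi_m\Big(-\frac p{2\nu}\lambda_m\sigma_m+qL\sum_{k>m}\lambda_k|z_k|^q\Big)\le0,
$$
by (3.19) and $p/\nu\ge q$. Thus $F(z-tb)\le F(z)+o(t)$ as $t\downarrow0$. Convexity of $F$ gives the claim.

Let $p=\infty$, and let $m$ attain the maximum defining $F(z)$, so that $\Gamma|z_m|=\sigma_m$. We have $m\ge1$, since $\sigma_0=0$ would force $z=0$. If $m>K$, the $m$th expression in the maximum is unchanged on passing to $z+tb$. If $m\le K$, then $\Gamma|z_m|$ increases by at least $t\lambda_m\sigma_m/2$. By (3.19), $t_m$ decreases by at most the same amount. The claim follows again, so $B$ is $m$-accretive.

*Step 5. The errors.* Let $X=\{(x,0)\}\subset Z$, and let $v=(x,0)\in X$. The mapping $\lambda_kR$ is a strict contraction, so we can solve
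$$
x_k'+\eta R(\lambda_kx_k'/\eta)=x_k\qquad(k\le K).
$$
Put $x'_k=x_k$ for $k>K$, and $v'=(x',0)$. Then $v'+Bv'=v+e$, where
$$
e_k=\big(0,\ \eta G(\lambda_kx'_k/\eta)\big)\quad(k\le K),\qquad e_k=0\quad(k>K).
$$
Hence $J_1(v+e)=v'\in X$. Since $R$ takes no value of norm less than $1$, we have $\|v-v'\|\ge\eta K^{1/q}$.

The point $w$ with $w_k=\eta z^*/\lambda_k$ for $k\le K$, and $w_k=0$ otherwise, is a zero of $B$. There is a constant $c_1\ge1$ such that
$$
\|e\|\le c_1\eta K^{1/p},\qquad\|w\|\le c_1\eta2^K.
$$
Choose $K=\lfloor\log_2(D/\delta)\rfloor$ and $\eta=\delta/(c_1K^{1/p})$. Then $\|e\|\le\delta$ and $\|w\|\le D$. If $K^\theta\ge2c_1$, then
$$
\|v-J_1v\|\ge\|v-v'\|-\|e\|\ge\frac{\delta K^\theta}{2c_1}, \tag{3.21}
$$
which proves (a) in this case.

If $K^\theta<2c_1$, take instead $X=\{0\}$ and $Bz=z-w$ with $\|w\|=\delta$, and put $e=-w$. The residual at $0$ is $\delta/2$, and (a) follows again.

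*Step 6. Proof of* (b). This is the example of Park and Ryu [7], placed in the summand $H$. Let $n=N+1$, and let $h_1,\dots,h_n$ be orthonormal. Let $U$ be the orthogonal mapping with $Uh_i=h_{i+1}$ for $i<n$ and $Uh_n=-h_1$ that fixes the orthogonal complement. Put $w=Dn^{-1/2}\sum_ih_i$ and
$$
Tv=w+\tfrac12(I+U)(v-w)=Dn^{-1/2}h_1+\tfrac12(I+U)v.
$$
This affine mapping is firmly nonexpansive, so it is the resolvent of a maximal monotone operator with the zero $w$. After $N$ evaluations, the output $v$ of a span method lies in the span of $h_1,\dots,h_N$. The $n$ coordinates of $v-Tv$ then add up to $-Dn^{-1/2}$. Hence $\|v-Tv\|\ge D/n$. ∎

**Remark 3.4** The bound (3.21) also applies to every deterministic algorithm that starts at $0$ and makes boundedly many evaluations at arbitrary points of $Z$, provided that it does not use the new norm. The norm is then chosen after the algorithm, with uniform constants of equivalence and smoothness.

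Indeed, answer each query $(x,y)$ by $(x',y)$, with $x'$ as in Step 5. Finitely many vectors $y$ occur in the queries and the output. For each $k$, choose a unitary mapping of $H$ onto $H\oplus H$ that sends their $k$th components into $\{0\}\oplus H$. This identifies $Z$ with $Z\oplus\ell_p(H)$. Give this space the norm $(F(z)+\|y\|^q)^{1/q}$, and extend $B$ by zero. The queries and the output now lie in $X\oplus\ell_p(H)$. So all the answers have the form (2.1), and (3.21) holds at the output.

Let $\mathcal R_E(N,D,\delta)$ be the infimum of the residuals $\|x-Tx\|$ that a span method can guarantee with at most $N$ steps (2.1). The guarantee must cover all splitting problems in $E$ that have a solution within distance $D$ of the starting point.

**Corollary 3.5** *Let $\theta>0$, $N\ge2$ and $0<\delta\le D/2$. Every space $E$ of class $(q,p)$ satisfies*
$$
\mathcal R_E(N,D,\delta)\le c\Big(\frac DN+\delta\log^\theta\frac D\delta\Big).
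$$
*For the space of Theorem 3.3, the reverse inequality holds with another positive constant.*

*Proof* For the upper bound, apply Theorem 3.2 with $\min\{N,\lceil D/\delta\rceil\}$ evaluations. The two parts of Theorem 3.3 give the two terms of the lower bound. ∎

## 4 Applications

We first consider Lebesgue spaces, the standard examples for the theory in [3, 4].

**Theorem 4.1** *Let $1<s<\infty$ with $s\ne2$, let $N\ge2$, and let $0<\delta\le D/2$. For $E=L_s[0,1]$,*
$$
\mathcal R_E(N,D,\delta)\le c\Big(\frac DN+\delta\Big(\log\frac D\delta\Big)^{|1/s-1/2|}\Big).
$$
*The same estimate holds in every equivalent $\min\{s,2\}$-uniformly smooth norm. In one such norm it is sharp up to a constant factor.*

*Proof* Each of these norms is of class $(q,p)$, where $q=\min\{s,2\}$ and $p=\max\{s,2\}$. So Corollary 3.5 gives the estimate.

The space $L_s$ is isomorphic to $\ell_s(L_s)$ and contains a complemented copy of $\ell_2$. Hence it contains a complemented copy of $\ell_s(\ell_2)\oplus\ell_2$, which is isomorphic to the space $E_0$ of Theorem 3.3. Write $L_s\cong E_0\oplus W$, where $W$ is a subspace of $L_s$, and take the $\ell_q$-sum of the two norms. This norm satisfies (2.3). The operators of Theorem 3.3, extended by zero on $W$, give the lower bound. ∎

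We do not know whether the logarithm is needed in the usual norm of $L_s$. It is not needed in spaces of class $(2,2)$, and in particular in Hilbert spaces. There, Theorem 3.1 with $\gamma=1/3$ gives a residual of at most $c\delta$ among the first $\lceil(D/\delta)^3\rceil$ iterates. This covers variational inequalities with an inverse strongly monotone operator, for which $J_r$ is the metric projection.

Next, we consider errors that tend to zero but are not summable.

**Theorem 4.2** *Consider a splitting problem in a space of class $(q,p)$, and let $0<\gamma<1/q$. Run (3.1) with $y_n=J_r(x_n-rAx_n+e_n)$, where $\|e_n\|=O(n^{-\gamma})$. Then*
$$
\min_{n<N}\operatorname{dist}\big(0,(A+B)y_n\big)=O\big(N^{-\gamma}\log^\theta N\big).
$$

*Proof* We have $\|\varepsilon_n\|\le\|e_n\|$ and $N^{-1}\sum_{n<N}\|e_n\|^q=O(N^{-\gamma q})$. Now combine (3.2) with (2.2). ∎

In an arbitrary Banach space, this gives the rate $N^{-\gamma}\log N$ for the best iterate, for every $0<\gamma<1$. With the same errors and $\frac12\le\gamma<1$, the rate obtained in [8] for the last Krasnosel'skii-Mann iterate is $N^{1/2-\gamma}$.

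Finally, we consider steps (2.1) of fixed relative precision $\sigma$, that is, with $\|e\|\le\sigma\|x-Tx\|$. Such errors vanish at a solution. For $\theta>0$ they can nevertheless prevent every span method from converging, however small $\sigma$ is.

**Theorem 4.3** *Let $\theta>0$ and $0<\sigma\le1$. Consider splitting problems with a solution within distance $D$ of the starting point, and steps of relative precision $\sigma$.*

(a) *In every space of class $(q,p)$, some iterate of (3.1) has residual at most $cD\exp(-c'\sigma^{-1/\theta})$.*

(b) *In the space of Theorem 3.3, there are a problem and a choice of errors for which no span method started at $0$ ever has residual below $D\exp(-c''\sigma^{-1/\theta})$.*

*The positive constants $c$, $c'$ and $c''$ do not depend on $\sigma$ or $D$.*

*Proof* (a) Let $c$ be the constant in (3.2), and put $N=\lfloor\exp((2c\sigma)^{-1/\theta})\rfloor$. If $N\ge2$, the error term in (3.2) is at most half of the left side. So some iterate has residual at most $2cDN^{-\gamma}$. If $N<2$, use the bound $\|u-Tu\|\le2D$.

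(b) In Step 5 of the proof of Theorem 3.3, take $K=\lceil(2c_1/\sigma)^{1/\theta}\rceil$ and $\delta=2^{-K}D$. By (3.21), every $v\in X$ satisfies $\|v-J_1v\|\ge\delta/\sigma$. So the errors constructed there have relative precision $\sigma$, and the residual on $X$ is at least $2^{-K}D$. ∎

## References

1. Lions, PL, Mercier, B: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979)
2. Passty, GB: Ergodic convergence to a zero of the sum of monotone operators in Hilbert space. J. Math. Anal. Appl. 72, 383–390 (1979)
3. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Forward-backward splitting methods for accretive operators in Banach spaces. Abstr. Appl. Anal. 2012, 109236 (2012)
4. Qin, X, Cho, SY, Wang, L: Convergence of splitting algorithms for the sum of two accretive operators with applications. Fixed Point Theory Appl. 2014, 166 (2014)
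5. Sabach, S, Shtern, S: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27, 640–660 (2017)
6. Contreras, JP, Cominetti, R: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. 199, 343–374 (2023)
7. Park, J, Ryu, EK: Exact optimal accelerated complexity for fixed-point iterations. In: Proceedings of the 39th International Conference on Machine Learning (2022)
8. Bravo, M, Cominetti, R, Pavez-Signé, M: Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. Math. Program. 175, 241–262 (2019)
9. Allen-Zhu, Z: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: Advances in Neural Information Processing Systems 31 (2018)
10. Chen, L, Luo, L: Near-optimal algorithms for making the gradient small in stochastic minimax optimization. J. Mach. Learn. Res. 25 (2024)
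11. Vasin, A, Krivchenko, V, Kovalev, D, Stonyakin, F, Tupitsa, N, Dvurechensky, P, Alkousa, M, Kornilov, N, Gasnikov, A: On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628 (2025)
12. Gripenberg, G: Volterra integro-differential equations with accretive nonlinearity. J. Differ. Equ. 60, 57–79 (1985)
13. Jin, B, Li, B, Zhou, Z: Discrete maximal regularity of time-stepping schemes for fractional evolution equations. Numer. Math. 138, 101–131 (2018)
14. Amann, H: Operator-valued Fourier multipliers, vector-valued Besov spaces, and applications. Math. Nachr. 186, 5–56 (1997)
15. Baillon, JB, Clément, P: Examples of unbounded imaginary powers of operators. J. Funct. Anal. 100, 419–434 (1991)
16. Kalton, NJ, Lancien, G: A solution to the problem of $L^p$-maximal regularity. Math. Z. 235, 559–568 (2000)
17. Benyamini, Y, Sternfeld, Y: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Am. Math. Soc. 88, 439–445 (1983)
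18. Pisier, G: Martingales with values in uniformly convex spaces. Isr. J. Math. 20, 326–350 (1975). See also Martingales in Banach Spaces, Chapter 10. Cambridge University Press (2016)
19. Xu, HK: Inequalities in Banach spaces with applications. Nonlinear Anal. 16, 1127–1138 (1991)
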